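# Complexity of Decentralized Control: Counting the Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decentralized MDPs with event-driven interactions are known to be NEXP-complete, by a reduction that needs a growing number of dependencies running in both directions between two agents. We show that a single dependency suffices when the horizon is written in binary. For unary horizons we determine the complexity as a function of the number $d(n)$ of dependencies allowed: the problem is complete for $\mathrm{NTIME}(n^{O(d(n))})$. This holds with influence in one direction only and, once $d$ exceeds a constant, even for approximation. It follows unconditionally that logarithmically many dependencies do not place the problem in NP, contrary to a published claim.

## 1 Allen and Zilberstein's NEXP-completeness theorem

We begin with the result to be strengthened. Finite-horizon Dec-MDPs are NEXP-complete (Bernstein et al. [1]), and general Dec-POMDPs are also hard to approximate (Rabinovich et al. [2]). Becker et al. [3] proposed a model with much less coupling. Each agent sees its own state and earns its own reward, and agents interact only through *dependencies*. A dependency lets certain transitions of one agent depend on whether another agent has yet brought about a certain one-time event.

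Allen and Zilberstein [4, Theorem 5] proved that this model is still NEXP-complete. To encode a tiling problem of side $W$, their reduction uses $4\log W$ dependencies, running in both directions, and one more for each tile type. It separates the value 0 from negative values that may be exponentially close to 0. They also state [4, Theorem 6] that the problem falls into NP when there are $O(\log|S|)$ dependencies, where $S$ is the state set.

Call a two-agent instance *one-way* if all dependencies run from agent 1 to agent 2. We prove the following.

1. **One dependency suffices** (Theorem 2). With a binary horizon, the problem is NEXP-complete for a single dependency that is consulted at most twice. With no dependency it is in EXP, so this count is optimal unless EXP = NEXP.
2. **The exact complexity for unary horizons** (Theorem 3). With at most $d(n)$ dependencies, the problem is complete for $\mathrm{NTIME}(n^{O(d(n))})$, even for one-way instances. When $d$ exceeds a constant depending on $\delta>0$, it is equally hard to distinguish success probability 1 from success probability at most $\delta$.
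3. **Two consequences** (Corollaries 1 and 2). In the polynomial-horizon setting of [4], one-way instances are NEXP-hard to approximate. In the same setting, the problem is in NP only when $d$ is bounded, so [4, Theorem 6] is false.

For comparison, finding an optimal first action in a single MDP with a binary horizon is EXP-complete (Balaji et al. [5]). We know of no earlier NEXP-hardness result for a bounded number of dependencies.

### 1.1 The TILING problem

As in [1, 4], we reduce from tiling. A *tile system* consists of a set $L$ of tile types, a distinguished type $t_0$, and relations $H,V\subseteq L\times L$. It *tiles side $W$* if some map $\{0,\dots,W-1\}^2\to L$ puts $t_0$ at the origin, a pair from $H$ on each cell and its right neighbor, and a pair from $V$ on each cell and its upper neighbor. We use the standard encoding of computations by tilings (Lewis [6], Papadimitriou [7]) in this form.

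**Proposition 1.** For each language in $\mathrm{NTIME}(\tau)$, where $\tau(n)\ge n+2$, there are a constant $c$ and a polynomial-time map from strings $z$ to tile systems with the following property. For every $W\ge\tau(|z|)^c$, the system tiles side $W$ if and only if $z$ is in the language.

Thus TILING, the problem of deciding whether a given system tiles a given side $W$, is NEXP-hard for binary $W$ and NP-hard for unary $W$. All reductions below are polynomial-time many-one reductions. We write $[\,\cdot\,]$ for the 0/1 value of a condition.

## 2 Event-driven Dec-MDPs and an upper bound

The following definitions are those of [3, 4].

**Definition 1 (Event-Driven Dec-MDP).** An instance has a horizon $T$ and a finite set of agents. Agent $i$ has states $S_i$, an initial state, actions $A_i$, rewards $R_i(s,a)$, and transition probabilities $P_i(s'\mid s,a,b)$ for $b\in\{0,1\}$. These are listed explicitly, with rational numbers in binary.

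An *event* for agent $i$ is a set of its transitions $(s,a,s')$. It is *proper* if its members occur at most once in total in any possible history. A *dependency* $\langle E,D\rangle$ consists of a proper event $E$ for one agent, the *sender*, and a set $D$ of state-action pairs for another, the *receiver*. The sets $D$ of different dependencies are disjoint.

**Definition 2 (Polls, Policies and Value).** All agents act at each step $t=0,\dots,T-1$. An agent whose state-action pair lies in $D$ *polls* the dependency $\langle E,D\rangle$. Its indicator $b$ is then 1 if $E$ occurred at an earlier step, and 0 otherwise. An agent that does not poll has $b=0$. Given their indicators, the agents move independently according to the $P_i$, and each observes its own indicator and next state.

A policy $\pi_i$ maps agent $i$'s history of states, actions and indicators to an action. The value of a joint policy is the expected sum of all rewards, and $\mathrm{val}^*$ is the largest value. The *decision problem* asks whether $\mathrm{val}^*$ is at least a given rational. We write $N$ for the length of the input.

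Randomized policies are mixtures of deterministic ones, so they do not increase $\mathrm{val}^*$.

The model in [4] also allows a shared state that no agent influences. In the hardness proof there, it is a deterministic clock, which can be copied into the local states. Our lower bounds use no shared state and therefore hold in that model too. We do not claim our upper bounds for a *random* shared state.

Compressing a history to its record of interactions is an established idea: see Becker et al. [3], Shen et al. [8], and Witwicki and Durfee [9]. We need a version that accounts for the horizon.

**Theorem 1 (Upper Bound).** The decision problem with $d\ge1$ dependencies can be solved in nondeterministic time $(NT)^{O(d)}$.

*Proof.* An agent that takes part in no dependency faces an ordinary MDP, which dynamic programming solves in time polynomial in $N$ and $T$. After removing such agents, at most $2d$ remain.

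The *summary* $m(h)$ of a local history $h$ records:

- the length of $h$ and the current state;
- for each dependency the agent sends, the step at which its event occurred, or $\infty$;
- for each dependency it receives, the last step at which a poll returned 0 and the first at which a poll returned 1, where these exist.

The next summary is determined by the current summary, the action, the indicator and the next state.

Fix a joint policy. If the actions in $h$ follow $\pi_i$, let $p_i(h)$ be the product of the probabilities $P_i$ along $h$, using the indicators recorded in $h$. Otherwise let $p_i(h)=0$.

The recorded polls of a dependency agree with its event time $e$ exactly when the last 0, if any, came at a step $\le e$ and the first 1, if any, came at a step $>e$. Let $\chi\in\{0,1\}$ indicate that this holds for all dependencies. Then $\chi$ is a function of the summaries. By induction on length, a tuple $(h_i)$ of equally long histories has probability $\chi\prod_i p_i(h_i)$.

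Now fix all policies except $\pi_i$. Summing over the other agents' histories expresses the value as
$$\sum_{|h|<T}p_i(h)\,\rho\big(m(h),\pi_i(h)\big),$$
for a function $\rho$ that does not depend on $\pi_i$. Put $\Phi(m)=0$ for summaries of length $T$, and otherwise
$$\Phi(m)=\max_a\Big(\rho(m,a)+\sum_{b,s'}P_i(s'\mid s,a,b)\,\Phi(m')\Big).$$
Here $s$ is the state in $m$, and $m'$ is the updated summary. The indicator $b$ ranges over $\{0,1\}$ at a poll and is 0 otherwise.

All weights are nonnegative. Backward induction on the tree of histories therefore shows that always choosing a maximizing action is a best response, and this response depends only on the summary. Starting from an optimal joint policy and replacing one agent's policy at a time, we obtain an optimal joint policy that uses only summaries.

There are at most $N^{2d}(T+1)^{3d+1}$ tuples of summaries. Guess an action for each summary of each agent, and evaluate the resulting Markov chain on tuples exactly. The numbers involved have length polynomial in $N$ and $T$. □

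In particular, the problem is in NEXP even when $T$ is written in binary.

## 3 A single dependency

**Theorem 2.** With a binary horizon, the decision problem is NEXP-complete, even for two agents and one dependency that is polled at most twice in any run. With a unary horizon, the same restricted problem is NP-complete.

Both upper bounds come from Theorem 1. For the lower bounds, the sender lays out a whole tiling along the time axis. Its choices slightly perturb the probability that its event has occurred by each time. The receiver bets on whether the event falls between two random times. Averaged over those times, the value of the bet counts the tiling errors, up to terms that the sender's own reward cancels.

### 3.1 Tiling a cycle

We first rewrite TILING as a periodic problem with long offsets, in the spirit of Marathe et al. [10]. Let $W\ge2$ and $M=W^2$.

A *label* $z$ has a tile type $\mathrm{tile}(z)$ and two bits $\mathrm{left}(z)$ and $\mathrm{bottom}(z)$. Number the labels $0,\dots,K-1$, where $K=4|L|$. A *labeling* $\ell$ gives a label $\ell_c$ to each $c\in\mathbb Z_M$, with $\ell_0=(t_0,1,1)$.

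The nonempty set $\mathcal F$ of *forbidden patterns* consists of the following triples, where $a$ and $b$ are labels:

- $(a,b,1)$, if $\mathrm{left}(b)=0$ and either $\mathrm{bottom}(a)>\mathrm{bottom}(b)$ or $(\mathrm{tile}(a),\mathrm{tile}(b))\notin H$;
- $(a,b,W)$, if $\mathrm{left}(a)>\mathrm{left}(b)$;
- $(a,b,W)$, if $\mathrm{bottom}(b)=0$ and $(\mathrm{tile}(a),\mathrm{tile}(b))\notin V$.

For $\rho=(a,b,s)$, let $\mathrm{viol}_\rho(\ell)$ count the $c\in\mathbb Z_M$ with $\ell_c=a$ and $\ell_{c+s}=b$. Define
$$\mathrm{price}(z)=(W+1)\,\mathrm{left}(z)+\mathrm{bottom}(z),\qquad \theta=W(W+2),\qquad J=\theta+1,$$
$$\mathrm{cost}(\ell)=\sum_c\mathrm{price}(\ell_c)+J\sum_{\rho\in\mathcal F}\mathrm{viol}_\rho(\ell).$$

**Proposition 2.** The system tiles side $W$ if and only if some labeling has cost at most $\theta$.

*Proof.* Given a tiling, label $x+Wy$ with the tile at $(x,y)$ and the bits $[x=0]$ and $[y=0]$. No forbidden pattern occurs, and the cost is $\theta$.

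Conversely, a labeling of cost at most $\theta$ contains no forbidden pattern. Starting from $\ell_0$, the left bit propagates to all multiples of $W$. This costs $W(W+1)$ and leaves a budget of $W$, so no other left bit is set. The bottom bit then propagates through $0,\dots,W-1$, which exhausts the budget. Hence the bits mark exactly the left column and bottom row, and the remaining conditions say that the tiles are compatible. □

For labels $a,b$, an offset $1\le s<M$, and integers $0\le c<c'<M$, put
$$\Delta_{a,b,s}(c,c')=K(c'-c-s)+[\ell_{c'}=b]-[\ell_c=a].$$
For $\rho=(a,b,s)$ and a label $z$, put
$$g_\rho(z)=K\left(\binom s2+\binom{M-s}2\right)+(1+M-2s)[z=b]+(1-M+2s)[z=a].$$
The next identity lets us test an offset of exactly $s$ using a process with too few states to count to $s$.

**Proposition 3.** For every labeling $\ell$ and every $\rho=(a,b,s)\in\mathcal F$,
$$\sum_{c<c'}\Big(|\Delta_{a,b,s}(c,c')|+|\Delta_{b,a,M-s}(c,c')|\Big)=\sum_c g_\rho(\ell_c)-2\,\mathrm{viol}_\rho(\ell).$$

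*Proof.* Write $A_c=[\ell_c=a]$ and $B_c=[\ell_c=b]$, with indices modulo $M$. The left side equals
$$\sum_{j=1}^{M-1}\sum_{c=0}^{M-1}\big|K(j-s)+B_{c+j}-A_c\big|.$$
Indeed, the expression inside the bars is $\Delta_{a,b,s}(c,c+j)$ when $c+j<M$, and is $-\Delta_{b,a,M-s}(c+j-M,c)$ otherwise.

Let $A=\sum_cA_c$ and $B=\sum_cB_c$. For $j\ne s$ we have $K|j-s|\ge|B_{c+j}-A_c|$, so the inner sum is
$$MK|j-s|+\mathrm{sgn}(j-s)(B-A).$$
For $j=s$ the inner sum is $A+B-2\,\mathrm{viol}_\rho(\ell)$. Finally, $\sum_j|j-s|=\binom s2+\binom{M-s}2$ and $\sum_j\mathrm{sgn}(j-s)=M-2s$. Adding the terms gives the claim. □

### 3.2 Details of the reduction

*Proof of Lower Bound (Theorem 2).* We use a small rational $\varepsilon>0$, fixed below.

**Time Horizon.** Time consists of $M$ blocks, numbered from 0. Each block has one opening step followed by slots $0,\dots,K-1$. Each slot has an *early*, a *middle* and a *late* step. Thus $T=M(3K+1)$. The agents' states record the position within a block, but not the block number.

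**The Sender.** At each opening step, the sender chooses a label and stores it. In the initial state, every action selects $(t_0,1,1)$.

The sender undergoes one *trial* in each slot. The trial takes place at the early step if the slot's number equals the stored label, and at the late step otherwise. With probability $\varepsilon$, a trial moves the sender to an absorbing state *done*. The event $E$ consists of the transitions that enter *done* from another state, so it is proper.

**The Receiver.** Form a list of $2|\mathcal F|$ *tickets* by including both $(a,b,s)$ and $(b,a,M-s)$ for each $(a,b,s)\in\mathcal F$, keeping repetitions. The receiver passes through the following phases, as far as the horizon permits.

1. **Select.** At each opening step it tosses a coin with success probability $\varepsilon$. On the first success it draws a uniform ticket $(a,b,s)$.
2. **Check.** It polls at the middle step of slot $a$ of that block. If the indicator is 1, it stops.
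3. **Wait.** At each later opening step it tosses the coin again, until it succeeds.
4. **Bet.** At the early step of slot $b$ of that block, it chooses $\sigma\in\{-1,1\}$. At the middle step it polls and stores the indicator $\beta$. At the late step it collects its reward and stops.

The set $D$ contains all state-action pairs at the polling states, and $\langle E,D\rangle$ is the only dependency. Actions have no effect except as described.

**Local Reward Functions.** In the state just after choosing the label $z$, the sender receives
$$\mathrm{pay}(z)=\frac{\theta+1/2}{M}-\mathrm{price}(z)-\frac J2\sum_{\rho\in\mathcal F}g_\rho(z).$$
At the end of **Bet**, a receiver holding ticket $(a,b,s)$ gets
$$J|\mathcal F|\,\varepsilon^{-3}\,\sigma\,(\beta-\varepsilon\nu),\qquad\text{where }\nu=Ks+b-a.$$
All other rewards are 0.

Let $U=KM$, so that $0<\nu<U$. Let $P=\max_z|\mathrm{pay}(z)|$, which does not depend on $\varepsilon$, and set
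$$\varepsilon^{-1}=\Big\lceil4\big(2J|\mathcal F|M^2U^2+MUP\big)\Big\rceil.$$
Both state sets have size polynomial in $|L|$. All numbers are computable in time polynomial in $|L|$ and $\log W$.

**Correctness of the Reduction.** Until it reaches *done*, the sender sees only one possible history under a given deterministic policy. Its policies therefore correspond to labelings. Fix a labeling $\ell$.

The sender collects $\mathrm{pay}(\ell_c)$ with probability $(1-\varepsilon)^{Kc}\ge1-\varepsilon U$. Its expected reward is thus within $\varepsilon MUP$ of $\sum_c\mathrm{pay}(\ell_c)$.

Regard the receiver's coins and ticket as drawn in advance, independently of the sender. A given ticket $(a,b,s)$ and given success blocks $c<c'$ have probability
$$\frac{\varepsilon^2(1-\varepsilon)^{c'-1}}{2|\mathcal F|}.$$
These data determine the receiver's history at the time of its bet, and they can be read from that history. So $\sigma$ is an arbitrary function of them.

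The numbers of trials scheduled before the two polls are
$$u=Kc+a+[\ell_c=a],\qquad v=Kc'+b+[\ell_{c'}=b].$$
We have $0\le u\le v\le U$. Moreover, $v-u-\nu$ equals $\Delta=\Delta_{a,b,s}(c,c')$, so $|\Delta|\le U$. The expectation of $\beta-\varepsilon\nu$, counted as 0 if the receiver stops at **Check**, is
$$X=(1-\varepsilon)^u-(1-\varepsilon)^v-\varepsilon\nu(1-\varepsilon)^u.$$
With the best sign $\sigma$, these data contribute $\frac J2(1-\varepsilon)^{c'-1}|X|/\varepsilon$ to the value.

The inequalities $1-\varepsilon j\le(1-\varepsilon)^j\le1-\varepsilon j+\varepsilon^2j^2/2$ give $|X/\varepsilon-\Delta|\le\frac32\varepsilon U^2$. Hence
$$\Big|(1-\varepsilon)^{c'-1}|X|/\varepsilon-|\Delta|\Big|\le\tfrac32\varepsilon U^2+\varepsilon MU\le3\varepsilon U^2.$$
There are at most $|\mathcal F|M^2$ choices of ticket and blocks. By Proposition 3, the receiver's best expected reward is therefore within $2\varepsilon J|\mathcal F|M^2U^2$ of
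$$\frac J2\sum_c\sum_{\rho\in\mathcal F}g_\rho(\ell_c)-J\sum_{\rho\in\mathcal F}\mathrm{viol}_\rho(\ell).$$

When we add the sender's reward, the terms $g_\rho$ cancel. By the choice of $\varepsilon$,
$$\Big|\mathrm{val}^*-\big(\theta+\tfrac12-\min_\ell\mathrm{cost}(\ell)\big)\Big|\le\tfrac14.$$
Costs are integers. Proposition 2 now gives $\mathrm{val}^*\ge1/4$ if the system tiles side $W$, and $\mathrm{val}^*\le-1/4$ otherwise.

For binary $W$, this proves NEXP-hardness. For unary $W$, the horizon is polynomial, and we obtain NP-hardness with a unary horizon. □

## 4 Many dependencies and a unary horizon

Theorem 2 shows that one dependency reaches NEXP only with a long horizon. We now turn to unary horizons, where the number of dependencies governs the complexity.

**Definition 3 (Dependency Budget).** A *budget* is a nondecreasing integer function $d$, with $1\le d(N)\le N$, that is computable in time polynomial in $N$. The problem $\mathrm{EDI}[d]$ is the decision problem with a unary horizon, restricted to inputs of length $N$ with at most $d(N)$ dependencies. A *goal instance* is one whose total reward is 0 or 1 in every run, so that its value is a success probability.

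**Theorem 3.** For every budget $d$, the problem $\mathrm{EDI}[d]$ is complete for $\mathrm{NTIME}(n^{O(d(n))})$, even for one-way instances.

Moreover, for every $\delta\in(0,1)$ there is a constant $d_\delta$ with the following property. If $d(N)\ge d_\delta$ for all large $N$, then hardness holds for one-way goal instances promised to have $\mathrm{val}^*=1$ or $\mathrm{val}^*\le\delta$.

Membership again follows from Theorem 1. For the lower bound, we use the time of an event to transmit one letter from a polynomially large alphabet. We then need a probabilistically checkable proof whose addresses have $O(d)$ letters, and can be generated letter by letter by an agent with polynomially many states.

### 4.1 Constraints generated one coordinate at a time

**Definition 4 (Templates).** Let $F$ be a finite field and $\Sigma$ an alphabet, and consider Boolean variables named by the words in $\Sigma^{m+1}$. A *template* consists of a predicate $\varphi$ on $q$ bits and, for each position $j\in\{1,\dots,q\}$, a letter $z_{j0}$ and maps $z_{j1},\dots,z_{jm}:F^2\to\Sigma$. Together with a *seed* $(x,y)\in F^m\times F^m$, it gives the constraint that $\varphi$ hold on the variables named
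$$\big(z_{j0},\,z_{j1}(x_1,y_1),\dots,z_{jm}(x_m,y_m)\big),\qquad j=1,\dots,q.$$

**Proposition 4.** There are absolute constants $q$ and $\eta>0$ for which the following holds. Given a tile system and unary integers $h\ge2$ and $k\ge1$, one can list in polynomial time a field $F$, an alphabet $\Sigma$ with $|\Sigma|\ge h$, and a nonempty list of templates with $m=2k$, such that:

- if the system tiles side $h^k$, some assignment satisfies every constraint;
- otherwise, every assignment violates the constraint given by a uniform template and seed with probability at least $\eta$.

The ingredients are standard: arithmetization (Babai et al. [11]), bundling queries along a curve (Arora et al. [12]), quotient certificates for vanishing on a grid (Ben-Sasson and Sudan [13]), and proof composition [14, 15]. Our task is to arrange them in the form of Definition 4. For this we make the test independent of the location at which it is applied.

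All distances below are relative Hamming distances, and the distance to an empty set is 1. We use the Schwartz–Zippel bound: a nonzero polynomial of total degree at most $B$ vanishes on at most a $B/|F|$ fraction of $F^m$. We also use two published theorems.

**Fact A (Low-Degree Test; Friedl and Sudan [16, Theorem 13]).** There is a constant $c_0$ such that the following holds whenever $|F|\ge c_0B$. Let $f:F^m\to F$, and suppose that univariate polynomials $\Lambda_{x,y}$ of degree at most $B$ satisfy
$$\Pr_{x,y,t}\big[\Lambda_{x,y}(t)\ne f(x+ty)\big]\le\delta\le1/16.$$
Then $f$ is within distance $2\delta$ of a polynomial of total degree at most $B$.

**Fact B (Assignment Testers; Ben-Sasson et al. [14], Dinur and Reingold [15]).** For each $\rho>0$ there are $q$, $\mu>0$ and a polynomial-time algorithm as follows. It converts a Boolean circuit with inputs $X$ into a nonempty list of constraints, each on $q$ Boolean variables from $X$ and an auxiliary set $Y$. Every accepted input extends to an assignment satisfying all the constraints. If an input has distance at least $\rho$ from every accepted input, then each of its extensions violates at least a $\mu$ fraction of them.

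*Proof of Proposition 4.* Put $B=mh(2|L|+1)$. Let $F=\mathbb F_p$, where $p$ is the least prime that is at least $\max(2B^2,c_0B)$. Identify $I=\{0,\dots,h-1\}$ and $L$ with subsets of $F$, taking $t_0=0$.

**Polynomial Equations.** Write a board cell as $x\in I^m$. The first $k$ entries are the base-$h$ digits of its column, and the last $k$ are those of its row, least significant first in each half. Write $j\prec i$ if $j<i$ and the two indices lie in the same half. Let $\lambda_a$ be the polynomial of degree less than $h$ that is the indicator of $a$ on $I$. With $e_i$ the unit vectors, put $u_0=0$ and, for $1\le i\le m$,
$$u_i=e_i-(h-1)\sum_{j\prec i}e_j,\qquad \sigma_i(x)=\big(1-\lambda_{h-1}(x_i)\big)\prod_{j\prec i}\lambda_{h-1}(x_j).$$
On $I^m$, the polynomial $\sigma_i$ indicates that adding one to the relevant coordinate carries exactly as far as digit $i$. In that case $x+u_i$ is the right neighbor of $x$ (for $i\le k$) or its upper neighbor (for $i>k$). Every right or upper neighbor arises this way.

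Let $\bar H$ and $\bar V$ interpolate the indicators of the complements of $H$ and $V$ on $L\times L$, with degree less than $|L|$ in each variable. Define polynomials in $x$ and $w_0,\dots,w_m$ by
$$G_0=\prod_{t\in L}(w_0-t),\qquad G_{m+1}=w_0\prod_{j=1}^m\lambda_0(x_j),$$
$$G_i=\sigma_i(x)\bar H(w_0,w_i)\quad(1\le i\le k),\qquad G_i=\sigma_i(x)\bar V(w_0,w_i)\quad(k<i\le m).$$
Each has total degree at most $B$. A function $f:F^m\to F$ restricts to a tiling of $I^m$ exactly when every $G_i(x,f(x+u_0),\dots,f(x+u_m))$ vanishes on $I^m$.

A *table* is a map $\Psi:F^m\to F^\kappa$, where $\kappa=m+1+m(m+2)$. Its components are called $\xi=(\xi_1,\dots,\xi_m)$, $f$, and $Q_{ij}$ for $0\le i\le m+1$ and $1\le j\le m$. Let $Z(t)=\prod_{a\in I}(t-a)$. The table is *valid at $x$* if
$$\xi(x+u_i)=\xi(x)+u_i\qquad(1\le i\le m),\tag{1}$$
$$G_i\big(\xi(x),f(x+u_0),\dots,f(x+u_m)\big)=\sum_{j=1}^mZ(\xi_j(x))\,Q_{ij}(x)\qquad(0\le i\le m+1).\tag{2}$$
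Validity can be checked from $\Psi(x+u_0),\dots,\Psi(x+u_m)$ without knowing $x$. We say that a table has degree at most $B$ if all its components do.

*If a tiling exists, some table of degree at most $B$ is valid everywhere.* Take $\xi(x)=x$, and let $f$ interpolate the tiling with degree less than $h$ in each variable. The left side of (2) then has degree at most $B$ and vanishes on $I^m$. Divide it successively by $Z(x_1),\dots,Z(x_m)$. The remainder has degree less than $h$ in each variable and vanishes on $I^m$, so it is zero. The quotients serve as the $Q_{ij}$.

*If no tiling exists, every table of degree at most $B$ is invalid on at least half of $F^m$.* Suppose first that the table were valid everywhere. The vectors $u_1,\dots,u_m$ form a basis and $F$ is a prime field, so (1) gives $\xi(x)=x+c$ for a constant vector $c$. By (2), the map $x\mapsto f(x-c)$ would then tile $I^m$. Hence some scalar equation fails somewhere. That equation has degree at most $B^2\le p/2$, so it fails on at least half of $F^m$.

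**A Robust Test.** Let $\gamma:F\to F^m$ be the curve of degree at most $m$ with $\gamma(i)=u_i$ for $0\le i\le m$. The *view* of $\Psi$ at seed $(x,y)$ is the following string of $2p$ symbols from $F^\kappa$:
$$\big(\Psi(x+ty)\big)_{t\in F},\qquad\big(\Psi(x+\gamma(t))\big)_{t\in F}.$$
Call a string of this shape *accepted* if its first half has degree at most $B$ in $t$, its second half has degree at most $mB$ in $t$, and the entries of the second half at $t=0,\dots,m$ pass the validity check. If a tiling exists, all views of the table constructed above are accepted.

We claim that if no tiling exists, then for every table $\Psi$ the expected distance from its view to the accepted strings exceeds $1/50$. Suppose not, and choose a nearest accepted string for each seed. Each half of it has expected distance at most $1/25$ from the corresponding half of the view.

By Fact A, for every $a\in F^\kappa$ the function $a\cdot\Psi$ is within $2/25$ of a polynomial $g_a$ of degree at most $B$. The polynomial $g_{a+a'}-g_a-g_{a'}$ is nonzero on at most a $6/25$ fraction of points, so it is zero. Since $F$ is prime, $a\mapsto g_a$ is linear. Thus $g_a=a\cdot\Gamma$ for a table $\Gamma$ of degree at most $B$. Wherever $\Psi(x)\ne\Gamma(x)$, at least half of all $a$ satisfy $a\cdot\Psi(x)\ne a\cdot\Gamma(x)$. Averaging over $a$ shows that $\Psi$ is within $4/25$ of $\Gamma$.

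Each point $x+\gamma(t)$ is uniformly distributed. The second half of the chosen accepted string therefore has expected distance at most $1/25+4/25=1/5$ from $\big(\Gamma(x+\gamma(t))\big)_t$. On the other hand, these two strings differ whenever $\Gamma$ is invalid at $x$, which has probability at least $1/2$. Both have degree at most $mB\le p/2$, so they then have distance at least $1/2$. Their expected distance is thus at least $1/4$. This contradiction proves the claim.

**Composition.** Encode the elements of $F^\kappa$ using a binary linear code of polynomial length and relative distance at least $1/4$. A Reed–Solomon code concatenated with a Hadamard code will do. Build a polynomial-size circuit that accepts $2p$ blocks of bits exactly when they encode an accepted string. This single circuit serves for all seeds. Apply Fact B to it with $\rho=1/800$.

For the seed $(x,y)$, name the tester's variables as follows.

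- Bit $j$ of the block for a point $v$ is named $(j,(v_1,0),\dots,(v_m,0))$.
- The auxiliary variable $j\in Y$ is named $(j,(x_1,y_1),\dots,(x_m,y_m))$.

Here $\Sigma$ is the disjoint union of the set of bit positions, $Y$ and $F^2$. For a fixed block, $v_i$ is either $x_i+ty_i$ or $x_i+\gamma_i(t)$, with $t$ fixed. Each constraint of the tester is therefore a template.

If a tiling exists, encode the valid table and choose satisfying auxiliary values separately for each seed. All constraints then hold.

If no tiling exists, take any assignment, and define $\Psi(v)$ as a symbol whose encoding is nearest to the block for $v$. That block has distance at least $1/8$ from the encoding of any other symbol. By the claim, the circuit's input has expected distance greater than $1/400$ from the accepted inputs. So its distance is at least $1/800$ for at least a $1/800$ fraction of seeds. Fact B gives the proposition with $\eta=\mu/800$. □

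### 4.2 Details of the reduction

The agents will play the constraint-versus-variable game of Fortnow et al. [17]. Generating questions piece by piece in small memory goes back to Feige and Shamir [18], and for Dec-MDPs to Bernstein et al. [1]. Here, however, there is no hidden referee. The sender transmits all $q$ names, and the receiver's own state determines which one it hears.

**Proposition 5.** There are an absolute integer constant $C$ and a polynomial-time algorithm as follows. Given a tile system and unary integers $h\ge2$ and $k,r\ge1$, it produces a one-way goal instance with at most $Ckr$ dependencies, a unary horizon $T\ge h$, and at least $T$ states per agent. If the system tiles side $h^k$, then $\mathrm{val}^*=1$. Otherwise $\mathrm{val}^*\le2^{-r}$.

*Proof.* Start with the templates of Proposition 4. For each template and position $j$, add a *copy template*. All $q$ of its positions repeat position $j$ of the original, and its predicate says that the $q$ bits are equal. Every assignment satisfies the resulting constraints.

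**States of the Problem.** Both agents store the current time. The sender also stores a template, one pair in $F^2$, and $q$ answer bits. The receiver also stores a position $\iota\in\{1,\dots,q\}$, one answer bit, a counter, and a success flag that is initially set. Both state sets have polynomial size.

**Dependencies.** Let $w=\max(|\Sigma|,2^q+1)$. A *window* is an interval of steps numbered $0,\dots,w$, throughout which the sender's state determines a fixed message $z\in\{0,\dots,w-1\}$. A message can represent a letter of $\Sigma$, or an element of $\{0,1\}^q\cup\{\bot\}$.

Each window has its own dependency. The event consists of the transitions out of those sender states whose time is step $z$ of this window, where $z$ is the state's message. Exactly one such transition occurs in any run, so the event is proper.

A receiver that *listens* to the window polls at steps $1,\dots,w$. It sees exactly $z$ zeros, and its counter records $z$. A receiver that does not listen makes no poll. Listening is determined by the receiver's state, whatever its action. Because states include the time, the sets $D$ are disjoint.

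**State Transitions.** Let $\eta'=\eta/(q(q+1))$. The process runs for $R=r\lceil1/\eta'\rceil$ rounds, each with four phases. Actions matter only in **Query**.

1. **Select.** The sender's transition draws a uniform template from the enlarged list. Independently, the receiver's transition draws a uniform position $\iota$.
2. **Generate.** The following is done for $i=0,\dots,m$. If $i\ge1$, the sender's transition first draws a uniform pair $(x_i,y_i)$, replacing the stored pair. Then come $q$ windows, of which the $j$th carries letter $i$ of the name in position $j$. The receiver listens only to the $\iota$th.
3. **Query.** The sender chooses and stores $a\in\{0,1\}^q$. The receiver chooses and stores one bit.
4. **Test.** One window carries $a$ if $a$ satisfies the template's predicate, and $\bot$ otherwise. The receiver listens. In one further step, it clears its flag if the message is $\bot$ or if $a_\iota$ differs from its own bit. In that case the round is *lost*.

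**Rewards and Horizon.** At a final step, the receiver gets 1 if its flag is still set. All other rewards are 0. The horizon is polynomial and is at least $w\ge h$. There are $R\,(q(2k+1)+1)\le Ckr$ dependencies, for an absolute constant $C$.

**Correctness of the Reduction.** If a tiling exists, both agents answer according to one satisfying assignment. Each can recover the names it needs from its own history, and no round is lost.

Suppose that no tiling exists. Fix deterministic policies, and condition on the joint history before some round. The receiver's answer in this round depends only on $\iota$ and the name in position $\iota$. Its policy thus defines assignments $\alpha_1,\dots,\alpha_q$, one for each value of $\iota$, which we extend arbitrarily to names that never arise.

Call a template and seed, with names $n_1,\dots,n_q$, *bad* if $(\alpha_1(n_1),\dots,\alpha_q(n_q))$ violates the predicate. Suppose $\alpha_1$ violates an original constraint. Then either its template and seed are bad, or $\alpha_j(n_j)\ne\alpha_1(n_j)$ for some $j$. In the latter case, the $j$th copy template is bad with the same seed. By Proposition 4, the template and seed drawn in this round are therefore bad with probability at least $\eta/(q+1)$.

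The sender's answer is a function of the template and seed, and $\iota$ is independent of both. When they are bad, this answer either violates the predicate or differs from $\alpha_j(n_j)$ in some position $j$. The round is then lost with probability at least $1/q$.

So each round is lost with probability at least $\eta'$, whatever the earlier history. Hence $\mathrm{val}^*\le(1-\eta')^R\le2^{-r}$. □

*Proof of Lower Bound (Theorem 3).* Given $\delta$, put $r=\lceil\log_2(1/\delta)\rceil$ and $d_\delta=Cr$. Suppose $d(n)\ge d_\delta$ for all large $n$, and take a language in $\mathrm{NTIME}(n^{O(d(n))})$. Finitely many short inputs can be handled separately.

By Proposition 1, there is an integer $c\ge1$ such that an input of length $n$ yields a tile system that gives the right answer for every side $W\ge n^{c\,d(n)}$. Apply Proposition 5 with
$$k=\lfloor d(n)/d_\delta\rfloor,\qquad h=n^{2c\,d_\delta}.$$
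Both are polynomially bounded. Since $k\ge d(n)/(2d_\delta)$, we have $h^k\ge n^{c\,d(n)}$. The resulting instance has length $N\ge h\ge n$, and it has at most $Ckr\le d(n)\le d(N)$ dependencies. This proves the second statement.

Taking $\delta=1/2$ also proves the first statement, unless $d$ always stays below $d_{1/2}$. In that case the class is NP, and Theorem 2 applies. □

With no limit on the number of dependencies, we obtain a stronger form of [4, Theorem 5].

**Corollary 1.** For some constant $\beta>0$, it is NEXP-hard to distinguish $\mathrm{val}^*=1$ from $\mathrm{val}^*\le2^{-N^\beta}$ in one-way goal instances with a unary horizon.

*Proof.* For a language in NEXP, apply Propositions 1 and 5 with $h=2$ and a suitable polynomial $k$. Let $r$ be $k$ plus the length of the tile system. Then $N\le r^{c}$ for an absolute constant $c$, so $\beta=1/c$ works. □

### 4.3 The logarithmic case is not in NP

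**Corollary 2.** $\mathrm{EDI}[d]$ is in NP if and only if the budget $d$ is bounded. Furthermore, the two-agent problem with a unary horizon and at most $\log_2|S|$ dependencies, where $S=S_1\times S_2$, is not in NP.

*Proof.* Bounded budgets give NP by Theorem 1. For unbounded $d$ we use the nondeterministic time hierarchy theorem (Seiferas et al. [19]): if $t_1,t_2$ are time-constructible and $t_1(n+1)=o(t_2(n))$, then $\mathrm{NTIME}(t_2)\not\subseteq\mathrm{NTIME}(t_1)$.

For large $n$, take $t_1(n)=(n-1)^{d(n-1)}$ and $t_2(n)=n^{d(n)+1}$. Both exceed every polynomial and are computable in polynomial time, so both are time-constructible. Since $\mathrm{NP}\subseteq\mathrm{NTIME}(t_1)$, some language in $\mathrm{NTIME}(t_2)$ lies outside NP. By Theorem 3 it reduces to $\mathrm{EDI}[d]$, which is therefore outside NP as well.

For the last statement, take $d(n)=\max(1,\lfloor\log_2n\rfloor)$. The instances produced in the proof of Theorem 3 have $|S|\ge T\ge n$, and so have at most $\log_2|S|$ dependencies. □

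The argument for [4, Theorem 6] adds one bit per dependency to the state and assumes that policies depending on this enlarged state suffice. But an agent can also remember *when* it saw each bit change. The windows of Proposition 5 use exactly this information.

## 5 State-dependent actions

In the model of Guo and Lesser [20], transitions and rewards are local. However, the set of actions available to an agent depends on the global state, and the agent observes this set. Allen and Zilberstein [4, Theorem 7] prove NEXP-hardness with each agent restricting the other. As in their reduction, we allow policies to depend on local histories.

**Corollary 3.** The lower bounds of Theorem 2 and Corollary 1 hold for two-agent Dec-MDPs with state-dependent actions, even if all of agent 1's actions are always available. For Theorem 2, agent 2's available actions depend on agent 1's state only through one bit, which changes at most once.

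*Proof.* In both reductions, rewards depend only on local states. The receiver's state determines whether it polls, and it makes no decision at a poll. The indicator is determined by the sender's current state. In Section 3 it says whether that state is *done*, and in Section 4 it says whether the current step of the window exceeds the message.

Give the receiver two new actions, which produce the transitions for indicators 0 and 1 respectively. In a polling state, make only the action for the true indicator available. Elsewhere, make only the original actions available. Local histories in the two models correspond bijectively, with the same probabilities and rewards, so $\mathrm{val}^*$ is unchanged. □

## References

[1] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4):819–840, 2002.

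[2] Z. Rabinovich, C. V. Goldman, and J. S. Rosenschein. The complexity of multiagent systems: The price of silence. In *Proceedings of AAMAS*, 2003.

[3] R. Becker, V. Lesser, and S. Zilberstein. Decentralized Markov decision processes with event-driven interactions. In *Proceedings of AAMAS*, pages 302–309, 2004.

[4] M. Allen and S. Zilberstein. Complexity of decentralized control: Special cases. In *Advances in Neural Information Processing Systems 22*, 2009. Theorem numbers refer to the supplemental materials.

[5] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *Proceedings of ICALP*, 2019. arXiv:1807.04920.

[6] H. R. Lewis. Complexity of solvable cases of the decision problem for predicate calculus. In *Proceedings of FOCS*, pages 35–47, 1978.

[7] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

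[8] J. Shen, R. Becker, and V. Lesser. Agent interaction in distributed POMDPs and its implications on complexity. In *Proceedings of AAMAS*, pages 529–536, 2006.

[9] S. J. Witwicki and E. H. Durfee. Influence-based policy abstraction for weakly-coupled Dec-POMDPs. In *Proceedings of ICAPS*, 2010.

[10] M. V. Marathe, H. B. Hunt III, D. J. Rosenkrantz, and R. E. Stearns. Theory of periodically specified problems: Complexity and approximability. In *Proceedings of the IEEE Conference on Computational Complexity*, 1998.

[11] L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1:3–40, 1991.

[12] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[13] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2):551–607, 2008.

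[14] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM Journal on Computing*, 36(4):889–974, 2006.

[15] I. Dinur and O. Reingold. Assignment testers: Towards a combinatorial proof of the PCP theorem. *SIAM Journal on Computing*, 36(4):975–1024, 2006.

[16] K. Friedl and M. Sudan. Some improvements to total degree tests. In *Proceedings of the Third Israel Symposium on Theory of Computing and Systems*, 1995. arXiv:1307.3975.

[17] L. Fortnow, J. Rompel, and M. Sipser. On the power of multi-prover interactive protocols. *Theoretical Computer Science*, 134(2):545–557, 1994.

[18] U. Feige and A. Shamir. Multi-oracle interactive protocols with constant space verifiers. *Journal of Computer and System Sciences*, 44(2):259–271, 1992.

[19] J. I. Seiferas, M. J. Fischer, and A. R. Meyer. Separating nondeterministic time complexity classes. *Journal of the ACM*, 25(1):146–167, 1978.

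[20] A. Guo and V. Lesser. Planning for weakly-coupled partially observable stochastic games. In *Proceedings of IJCAI*, pages 1715–1716, 2005.
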